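# The Exact Price of Not Knowing the Contamination: Attainable Regret in ε-Contaminated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that learns from human ratings rarely knows how many of them are contaminated or how noisy the rest are. We study $K$-armed bandits with $\sigma$-sub-Gaussian rewards, an $\varepsilon$ fraction of which may be replaced by arbitrary values, when both parameters are unknown. For every $K$, we give a necessary and sufficient condition on a function $\rho$ for one algorithm to have uncontaminated regret at most $\rho(\varepsilon,\sigma)T+o(T)$ at all parameter values simultaneously. Whenever the condition holds, a randomized UCB algorithm achieves this with remainder $O(\sqrt{KT}\log T)$. Our adversaries include both the constrained adversary of Niss and Tewari and the Bernoulli adversary. Against the former, an explicit condition, exact for two actions, gives remainder $O(\sqrt{KT})$. One special case improves their $O(\sqrt{KT\log T})$ bound to $O(\sqrt{KT})$, under a weaker gap condition and without knowledge of $\varepsilon$.

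## 1 INTRODUCTION

In a contaminated stochastic bandit, an adversary may replace some rewards before the learner sees them. Student ratings of worked solutions are a typical case: most are sincere, some are careless, and the proportion varies between classes.

Niss and Tewari (2020) proposed the algorithm crUCB for this problem. It takes bounds $\alpha\ge\varepsilon$ and $\sigma_0\ge\sigma$ as input. Their main theorem, for the trimmed mean, states that

$$
\alpha\le\frac{\Delta_{\min}}{4(\Delta_{\min}+4\sigma_0\sqrt{6\log T})}
\quad\Longrightarrow\quad
\bar R_T\le 8\sigma_0\sqrt{KT\log T}+15\sum_a\Delta_a. \tag{1.1}
$$

For arbitrary gaps and $\alpha<1/4$, their bound gains the term $16\alpha\sigma_0\sqrt{6\log T}\,T/(1-4\alpha)$. This term depends on the inputs, so a cautious user pays for contamination that may never occur.

We ask how the linear term can depend on the *true* parameters. No algorithm is best at all of them. Randomizing among actions that look similar protects against contamination, but wastes reward when the data are clean. The answer is therefore a set of functions, and our main result, Theorem 3, determines that set for every $K$.

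Theorem 4 gives an explicit family of these functions for which the remainder has no logarithm. Theorem 5 finds the best function compatible with sublinear regret on clean data, and strengthens (1.1).

## 2 PROBLEM SETTING

We describe the game first, and then the guarantees that we want to characterize.

**Notation.** The probability simplex on $[K]=\{1,\dots,K\}$, $K\ge2$, is $\mathcal S_K$. Total variation distance is $\mathrm{TV}$, and $\log^+x=\max(\log x,0)$. A law with mean $\mu$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Action $a$ has mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$, and is played $N_a(t)$ times in the first $t$ rounds. The smallest positive gap is $\Delta_{\min}$. In upper bounds, action 1 is optimal.

### 2.1 ε-CONTAMINATED STOCHASTIC BANDITS

Independent true rewards $r_a(1),r_a(2),\ldots\sim P_a$ are drawn in advance. On its $i$th play of action $a$, the learner sees a value $x_a(i)$ chosen by the adversary. Rewards are indexed by play, as in the constraint and the concentration arguments of Niss and Tewari. The adversary knows all true rewards and all actions taken so far, but not the learner's future random choices.

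Let $C_a(n)$ count the plays $i\le n$ with $x_a(i)\ne r_a(i)$. An **$\varepsilon$-adversary** satisfies

$$
\mathbb P\big(C_a(n)>(\varepsilon+x)n\big)\le e^{-2nx^2}\qquad\text{for all }a,\ n\text{ and }x>0. \tag{2.1}
$$

This covers two familiar adversaries.

- A **strict** adversary always has $C_a(n)\le\varepsilon n$. This is the constraint behind (1.1).
- A **Bernoulli** adversary contaminates plays independently, each with probability at most $\varepsilon$. The decision may depend on the reward being replaced. Hoeffding's inequality gives (2.1). Niss and Tewari simulate such an adversary, but their theorem does not cover it.

### 2.2 NOTION OF REGRET

We use the uncontaminated regret $\bar R_T=\sum_a\Delta_a\mathbb E N_a(T)$.

An environment has **type** $\theta=(\varepsilon,\sigma)$ if its reward laws are $\sigma$-sub-Gaussian and its adversary is an $\varepsilon$-adversary. The learner knows only that $\theta$ belongs to a nonempty Borel set $\Theta\subseteq[0,\alpha]\times(0,\sigma_0]$, where $\alpha<1/2$. Throughout, $\kappa=1-2\alpha$.

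A **profile** is a Borel function $\rho:\Theta\to[0,\infty)$. It is **attainable** if some algorithm, which may know $T$, has

$$\limsup_{T\to\infty}\bar R_T/T\le\rho(\theta)$$

for every $\theta\in\Theta$ and every environment of type $\theta$.

## 3 RELATED WORK

We review work on corruption budgets and on the statistical tools we use, and then the closest bandit results.

### 3.1 CORRUPTION BUDGETS AND REGRET TRADE-OFFS

Lykouris et al. (2018) and Gupta et al. (2019) bound the total size of the corruption. Wang et al. (2024) let the adversary see the action first, and prove trade-offs between regret exponents when the budget is unknown. These results do not control unbounded contamination arriving at a constant rate. Lattimore (2015) describes, up to constants, a regret frontier indexed by the identity of the best action.

### 3.2 CONTAMINATION ROBUST STATISTICS

Trimmed means have optimal error up to constants (Lugosi and Mendelson, 2021; Oliveira et al., 2025). The quantile comparison in our Theorem 1 is that of Oliveira et al., Proposition 3.3.2, and the bias bound is a form of resilience (Steinhardt et al., 2018). Jain et al. (2022) show that estimators can adapt to the contamination level at a constant-factor cost. The index in Theorem 5 uses the same idea of intersecting intervals. Our function $\omega$ is a between-class modulus in the sense of Cai and Low (2004).

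Randomizing among actions whose means are known only up to intervals is due to Manski (2007) and Stoye (2007), who solve one-shot problems with fixed intervals. To construct our randomization we use minimax duality followed by Thompson sampling, a device from Russo and Van Roy (2016) and Bubeck et al. (2015).

### 3.3 CONTAMINATION ROBUST BANDITS

Altschuler et al. (2019) and Mukherjee et al. (2021) study best arm identification. The latter obtain a trimmed mean bias of order $\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$. Under Huber contamination, Chen et al. (2021) obtain a linear term of order $\sigma\varepsilon\sqrt{K\log(1/\varepsilon)}\,T$ for contextual bandits. Wu et al. (2023) obtain nearly optimal minimax rates under moment assumptions.

Basu et al. (2022) and Agrawal et al. (2024) give instance-dependent bounds, the latter asymptotically optimal for Gaussian rewards with known variance and known $\varepsilon$. To our knowledge, the guarantees attainable simultaneously over unknown contamination and noise levels have not been characterized.

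## 4 MAIN RESULTS

We give two ways of summarizing a contaminated sample. Each leads to a variant of one algorithm. Proofs are in the appendices.

For $0<\eta<1$, put

$$
M(\eta)=\sqrt{\frac{2\log((1-\eta)/\eta)}{1-2\eta}},\qquad h(\eta)=\eta M(\eta),
$$

with $M(1/2)=2$ and $h(0)=0$. For types $\theta=(\varepsilon,\sigma)$ and $\theta'=(\varepsilon',\sigma')$, put

$$\omega(\theta,\theta')=(\sigma+\sigma')\,h(\varepsilon+\varepsilon').$$

The means that can explain an observed law $Q$ under type $\theta$ form the possibly empty set

$$
I_\theta(Q)=\{\operatorname{mean}(P):P\text{ is }\sigma\text{-sub-Gaussian},\ \mathrm{TV}(P,Q)\le\varepsilon\}.
$$

### 4.1 CONTAMINATION ROBUST ESTIMATORS

Here $P$ is $\sigma$-sub-Gaussian with mean $\mu$ and distribution function $F$. An i.i.d. sample of size $n$ from $P$ has empirical law $P_n$ and distribution function $F_n$. After contamination, its empirical law is $Q_n$.

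#### 4.1.1 Trimmed Mean

For a law $Q$ with quantile function $G$, define

$$\operatorname{trMean}_{u,v}(Q)=\frac1{1-u-v}\int_u^{1-v}G(s)\,ds.$$

**Theorem 1 (Trimmed mean concentration).** There are nonnegative functions $W^\pm$ of the true sample such that

$$\mathbb P\big(W^\pm>\sigma\sqrt{\pi/n}+x\big)\le e^{-nx^2/(4\sigma^2)}\qquad(x\ge0),$$

and the following holds. Whenever at most $\varepsilon n$ points are replaced, for all $0\le u<1-\varepsilon$,

$$
\begin{aligned}
\operatorname{trMean}_{u,\varepsilon}(Q_n)&\le\mu+\sigma h(u+\varepsilon)+\frac{W^+}{1-u-\varepsilon},\\
\operatorname{trMean}_{\varepsilon,u}(Q_n)&\ge\mu-\sigma h(u+\varepsilon)-\frac{W^-}{1-u-\varepsilon}.
\end{aligned}
$$

**Corollary 1.** The maximum of $m-m'$ over all laws $Q$, $m\in I_\theta(Q)$ and $m'\in I_{\theta'}(Q)$ is $\omega(\theta,\theta')$.

From the trimmed means we form

$$
\begin{aligned}
U(\theta)&=\inf_{\theta'\in\Theta}\{\operatorname{trMean}_{\varepsilon,\varepsilon'}(Q_n)+\sigma h(\varepsilon+\varepsilon')\},\\
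L(\theta)&=\sup_{\theta'\in\Theta}\{\operatorname{trMean}_{\varepsilon',\varepsilon}(Q_n)-\sigma h(\varepsilon+\varepsilon')\}.
\end{aligned}
$$

For any data and any two types, the definitions give

$$U(\theta)-L(\theta')\le\omega(\theta,\theta'). \tag{4.1}$$

If the true type is $\theta$ and the adversary is strict, Theorem 1 gives

$$U(\theta)\ge\mu-W^-/\kappa,\qquad L(\theta)\le\mu+W^+/\kappa. \tag{4.2}$$

#### 4.1.2 Contracted Sample

Trimmed means compare types two at a time. To compare many at once we would like to use $I_\theta(Q_n)$, but sampling noise can make this set empty even for the true type. We repair $Q_n$ by an operation that does not depend on the type.

For $0<\delta\le\kappa/4$, set

$$w=\sqrt{2\log(4/\kappa)},\quad c_1=1+4w/\kappa,\quad c_2=1+c_1w,\quad \ell(\delta)=6\delta\sqrt{2\log(1/\delta)}.$$

Let $m$ be the smallest median of $Q_n$. Move the lowest $\delta$ and the highest $\delta$ of the mass of $Q_n$ to $m$. Then apply the map $x\mapsto m+(x-m)/(1+c_1\ell(\delta))$. Call the resulting law $Q_n^\delta$.

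**Theorem 2 (Contracted sample).** Let $\varepsilon\le\alpha$. If $\|F_n-F\|_\infty\le\delta/2$ and at most $(\varepsilon+\delta/2)n$ points are replaced, then $I_{(\varepsilon,\sigma)}(Q_n^\delta)$ contains a point within $c_2\sigma\ell(\delta)$ of $\mu$.

### 4.2 PROFILE UCB

A *scenario* $(a,v,\theta)$ consists of a comparison action $a$, a vector $v\in\mathbb R^K$ of candidate means, and a type $\theta\in\Theta$.

> **Algorithm 1: prUCB.** Input: $\Theta$, $\rho$, and one of the variants below.
>
> Play each action $n_0$ times. In each later round $t$:
>
> 1. Compute bonuses $\beta_1,\dots,\beta_K$ and a set $\mathcal H_t$ of scenarios.
> 2. Find $p\in\mathcal S_K$ such that $v_a+\beta_a-\sum_bp_b(v_b+\beta_b)\le\rho(\theta)$ for every $(a,v,\theta)\in\mathcal H_t$.
> 3. Play $A_t\sim p$.

**Contracted variant.** Let $n_0=\lceil96\kappa^{-2}\log T\rceil$. If action $b$ has $n$ observations, let $\widehat Q_b$ be their contracted law at $\delta_n=\sqrt{6\log T/n}$, and let $\beta_b=15c_2\sigma_0(\log T)/\sqrt n$. The scenarios are all $(a,v,\theta)$ with $v_b\in I_\theta(\widehat Q_b)$ for every $b$.

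**Trimmed variant.** Let $n_0=1$. For action $b$, let $n$ be the largest power of two not exceeding $N_b(t-1)$. Compute $U_b,L_b$ from its first $n$ observations, and let

$$\beta_b=\frac{\sigma_0}{\kappa\sqrt n}\left(\sqrt\pi+2\sqrt{\log^+\frac{t}{Kn}}\right).$$

For each $a$ and $\theta$ there is one scenario, with $v_a=U_a(\theta)$ and $v_b=L_b(\theta)$ for $b\ne a$. The logarithm in this bonus comes from MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016).

To state the main theorem, take $q\in\mathcal S_K$ with support $S$, and types $\theta_1,\dots,\theta_K$. For $a\in S$, define

$$
\Omega_a=\sup\Big\{\sum_{b\in S}q_b(m_a-m_b):\ Q\text{ a law on }\mathbb R,\ \ m_b\in I_{\theta_b}(Q)\text{ for all }b\in S\Big\}.
$$

This quantity concerns a single observed law and does not involve the horizon.

**Theorem 3 (Attainable profiles).** A profile $\rho$ is attainable if and only if

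$$
\sum_{a\in S}q_a\rho(\theta_a)\ge\sum_{a\in S}q_a\Omega_a\qquad\text{for all }q\in\mathcal S_K\text{ and }\theta_1,\dots,\theta_K\in\Theta. \tag{4.3}
$$

More precisely:

1. If (4.3) holds, the contracted variant is well defined. For every $T\ge2$, every $\theta\in\Theta$ and every environment of type $\theta$,
$$\bar R_T\le\rho(\theta)T+60c_2\sigma_0\sqrt{KT}\log T+(n_0+3)\sum_a\Delta_a.$$
2. If (4.3) fails, there are $\gamma>0$ and at most $K$ environments with the following property. For every algorithm and every $T$, one of them, of type $\theta\in\Theta$, gives $\bar R_T\ge(\rho(\theta)+\gamma)T$.

Corollary 1 gives $\Omega_a\le\sum_{b\ne a}q_b\omega(\theta_a,\theta_b)$, with equality when the types $\theta_b$, $b\in S\setminus\{a\}$, coincide. Hence (4.3) follows from the explicit condition

$$
\sum_aq_a\rho(\theta_a)\ge\sum_{a\ne b}q_aq_b\,\omega(\theta_a,\theta_b)\qquad\text{for all }q\text{ and }\theta_1,\dots,\theta_K, \tag{4.4}
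$$

where the right side runs over ordered pairs.

**Theorem 4 (Remainder without logarithms).** If (4.4) holds, the trimmed variant is well defined. For every $T$, every $\theta\in\Theta$ and every environment of type $\theta$ with a strict adversary,

$$\bar R_T\le\rho(\theta)T+\frac{52\sigma_0}{\kappa}\sqrt{KT}+\sum_a\Delta_a.$$

**Corollary 2 (Two actions).** For $K=2$, conditions (4.3) and (4.4) are both equivalent to

$$
\sqrt{\rho(\theta)}+\sqrt{\rho(\theta')}\ge\sqrt{2(\sigma+\sigma')\,h(\varepsilon+\varepsilon')}\qquad\text{for all }\theta,\theta'\in\Theta. \tag{4.5}
$$

For any $K$, if $\rho$ is attainable, then (4.5) holds and $(2-2/K)\rho$ satisfies (4.4).

Among profiles that vanish on clean data there is a smallest one. It remains the smallest when only strict adversaries are allowed.

**Theorem 5 (Sublinear regret on clean data).** Let $\alpha\le1/3$, $\Theta=[0,\alpha]\times(0,\sigma_0]$, and $\rho^*(\varepsilon,\sigma)=2(\sigma+\sigma_0)h(\varepsilon)$.

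1. The profile $\rho^*$ satisfies (4.4). The trimmed variant may simply play a maximizer of $\hat\mu_a+\beta_a$, where $\hat\mu_a=\sup_\theta\{U_a(\theta)-\rho^*(\theta)/2\}$. If the type is $\theta$, the adversary is strict and $\Delta_{\min}>\rho^*(\theta)$, this rule also has
$$\bar R_T\le\frac{52\sigma_0\sqrt{KT}}{\kappa\,(1-\rho^*(\theta)/\Delta_{\min})}+\sum_a\Delta_a.$$
2. Suppose an algorithm has regret $o(T)$ on every uncontaminated $\sigma_0$-sub-Gaussian instance. For every $\theta\in\Theta$ and $0<g<\rho^*(\theta)$, some environment of type $\theta$ with a strict adversary has $\Delta_{\min}>g$ and $\liminf_T\bar R_T/T>g$.

**Remark.** Part 1 applies whenever (1.1) does. For $T\ge2$, the hypothesis of (1.1) gives $\varepsilon<1/4$ and $\Delta_{\min}\ge16\varepsilon\sigma_0\sqrt{6\log T}/(1-4\varepsilon)$. If $\varepsilon<1/T$, nothing is contaminated by time $T$, and we may take $\varepsilon=0$. Otherwise

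$$\rho^*(\theta)\le4\sigma_0\varepsilon\sqrt{\frac{2\log T}{1-2\varepsilon}}\le\frac{\Delta_{\min}}{4\sqrt3}.$$

Thus the rule with $\alpha=1/3$, which uses neither $\varepsilon$ nor $T$, has $\bar R_T\le183\sigma_0\sqrt{KT}+\sum_a\Delta_a$. The order $\sqrt{KT}$ is optimal even without contamination (Lattimore and Szepesvári, 2020, Theorem 15.2).

Finally, when $\sigma$ is known and contamination is light, (4.4) is nearly necessary for every $K$, even against strict adversaries.

**Theorem 6 (Light contamination).** For every $K$ and $\gamma\in(0,1)$ there is $\alpha_0>0$ with the following property. If $\Theta\subseteq[0,\alpha_0]\times\{\sigma\}$ and $\rho$ is attainable against strict adversaries, then $(1-\gamma)^{-4}\rho$ satisfies (4.4).

## 5 EXAMPLES

**Contamination that may be absent.** Take $K=2$ and $\sigma=\sigma_0=1$, and suppose $\varepsilon$ is either $0$ or $0.05$. By Corollary 2, the pair of slopes $(\rho_0,\rho_1)$ is attainable exactly when

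$$\rho_1\ge h(0.1)\approx0.234,\qquad \sqrt{\rho_0}+\sqrt{\rho_1}\ge\sqrt{4h(0.05)}\approx0.715.$$

The optimal pairs form an arc from about $(0,0.512)$ to about $(0.053,0.234)$. For comparison, the coefficient of $T$ in the crUCB bound with $\alpha=0.05$ is about $6.44$ at $T=1000$, and it grows with $T$.

**One unknown parameter or two.** For a single known type, (4.3) gives the benchmark $2(1-1/K)\sigma h(2\varepsilon)$. If only $\sigma$ is unknown, $2\sigma h(2\varepsilon)$ satisfies (4.4). If only $\varepsilon\le1/3$ is unknown, $4\sigma h(\varepsilon)$ does. Both are within an absolute constant of the benchmark.

If both parameters are unknown, as in Theorem 5 with $\alpha>0$, no constant multiple of the benchmark is attainable. Such a profile vanishes at $\varepsilon=0$, so it must be at least $2\sigma_0h(\varepsilon)$. The benchmark, however, tends to zero with $\sigma$.

## 6 DISCUSSION

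We have characterized the linear regret terms that one algorithm can guarantee across unknown contamination and noise levels. Each of them is achieved by a UCB algorithm that randomizes over the explanations consistent with its data.

**Limitations.** Our numerical constants are large, so the gain over (1.1) is in order and in hypotheses, not in the value of the bound at small horizons. The remainders still depend on $\sigma_0$. For finite $\Theta$ the trimmed variant needs only sorting and a linear program, but we make no efficiency claim for the contracted variant.

**Strict adversaries.** The converse in Theorem 3 uses Bernoulli adversaries. A strict adversary must leave the earliest rewards alone, which may allow smaller profiles. Theorems 5 and 6 settle two cases, the second to first order. The exact frontier against strict adversaries alone remains open.

## Appendix A: Proofs

We use two published facts.

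**(F1)** A variable taking two values at distance $d$, with probabilities $\eta$ and $1-\eta$, is $\sigma$-sub-Gaussian if and only if $d\le\sigma M(\eta)$ (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013).

**(F2)** For $x>0$, $\mathbb P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990).

The expansion $M(\eta)^2=4\sum_{k\ge0}(1-2\eta)^{2k}/(2k+1)$ shows that $M$ increases with $|1-2\eta|$. If $\varepsilon,\varepsilon'\le1/3$, then $\varepsilon+\varepsilon'$ lies in both $[\varepsilon,1-\varepsilon]$ and $[\varepsilon',1-\varepsilon']$. Therefore

$$h(\varepsilon+\varepsilon')\le h(\varepsilon)+h(\varepsilon')\qquad(\varepsilon,\varepsilon'\le1/3). \tag{A.1}$$

### A.1 Theorem 1

Let $H,H_n,G$ be the quantile functions of $P,P_n,Q_n$. Let $V$ be uniform on $(0,1)$ and let $0<\eta<1$. By Jensen's inequality, $\mathbb E[H(V)\mid\mathbf 1\{V\le\eta\}]$ is $\sigma$-sub-Gaussian. By (F1), its two values differ by some $d\le\sigma M(\eta)$. The larger value is $\mu+\eta d$, so

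$$\frac1{1-\eta}\int_\eta^1H\le\mu+\sigma h(\eta). \tag{A.2}$$

This also holds at $\eta=0$. Define

$$W^+=\int_0^1(H_n-H)_+=\int_{\mathbb R}(F-F_n)_+.$$

The two integrals measure the same region between the graphs. Since $\mathrm{TV}(P_n,Q_n)\le\varepsilon$, we have $G(s)\le H_n(s+\varepsilon)$. Hence

$$\int_u^{1-\varepsilon}G\le\int_{u+\varepsilon}^1H+W^+,$$

and (A.2) gives the upper bound.

The sub-Gaussian tail bound gives $F(x)(1-F(x))\le e^{-(x-\mu)^2/(2\sigma^2)}$. Since $F-F_n$ is centered,

$$\mathbb EW^+\le\frac1{2\sqrt n}\int\sqrt{F(1-F)}\le\sigma\sqrt{\pi/n}.$$

Moreover, $W^+$ is $1/n$-Lipschitz in each sample point. We use the martingale argument of Kontorovich (2014). For a $1/n$-Lipschitz $f$ and independent $X,X'\sim P$, symmetrization gives

$$\mathbb Ee^{\lambda(f(X)-\mathbb Ef(X))}\le\mathbb E\cosh\big(\lambda(X-X')/n\big)\le e^{\lambda^2\sigma^2/n^2}.$$

Applying this to the $n$ Doob increments yields $\mathbb Ee^{\lambda(W^+-\mathbb EW^+)}\le e^{\lambda^2\sigma^2/n}$. Chernoff's bound gives the stated tail. Reflecting the sample gives $W^-$ and the lower bound. ∎

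### A.2 Corollary 1

Put $\eta=\varepsilon+\varepsilon'$. The quantile comparison in A.1, with the true law in place of $P_n$, gives

$$m-\sigma h(\eta)\le\operatorname{trMean}_{\varepsilon,\varepsilon'}(Q)\le m'+\sigma'h(\eta).$$

This proves the upper bound, which is trivially attained if $\eta=0$. Otherwise let $B\sim\mathrm{Bernoulli}(\eta)$, and let $P,P'$ be the laws of $\sigma M(\eta)B$ and $-\sigma'M(\eta)B$. They have the required sub-Gaussian constants by (F1), and their means differ by $\omega(\theta,\theta')$. The law $Q=(\varepsilon'P+\varepsilon P')/\eta$ is at distance $\varepsilon$ from $P$ and $\varepsilon'$ from $P'$. ∎

### A.3 Theorem 2

The construction commutes with increasing affine maps, so assume $\mu=0$ and $\sigma=1$. Write $Q=Q_n$ and $\ell=\ell(\delta)$.

On the segment from $P_n$ to $Q$, choose a law $\widetilde P$ with $\mathrm{TV}(\widetilde P,Q)\le\varepsilon$ and $\mathrm{TV}(\widetilde P,P_n)\le\delta/2$. Its distribution function satisfies $\|\widetilde F-F\|_\infty\le\delta$. Both $(-\infty,m]$ and $[m,\infty)$ have $P$-probability at least $1/2-\varepsilon-\delta\ge\kappa/4$. Hence $|m|\le w$.

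For a measure $\nu$, let $\nu^\circ$ be what remains after deleting its lowest $\delta$ and highest $\delta$ of mass. Let $\nu^\flat$ be $\nu^\circ$ together with an atom of mass $2\delta$ at $m$.

*Step 1: the contamination level is preserved.* Deleting the lowest $\delta$ turns a cumulative mass $y$ into $(y-\delta)_+$. The function $(y+z-\delta)_+-(y-\delta)_+$ is nondecreasing in both $y$ and $z\ge0$. This deletion therefore preserves domination of measures, and by reflection so does deleting the highest $\delta$.

Take $\nu=\widetilde P\wedge Q$, whose mass is at least $1-\varepsilon>2\delta$. Then $\nu^\flat$ has the same mass and is dominated by both $\widetilde P^\flat$ and $Q^\flat$. Thus $\mathrm{TV}(\widetilde P^\flat,Q^\flat)\le\varepsilon$.

*Step 2: the mean moves little.* Let $F^\flat$ be the distribution function of $\widetilde P^\flat$, and put $g=F-F^\flat$. For $x<m$,

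$$F^\flat(x)=\min\{(\widetilde F(x)-\delta)_+,\,1-2\delta\},$$

so $0\le g\le\min(2\delta,F)$. Similarly, $0\le-g\le\min(2\delta,1-F)$ for $x\ge m$. With $B=\sqrt{2\log(1/\delta)}\ge w\ge1$,

$$\int|g|\le4\delta B+2\int_B^\infty e^{-x^2/2}\,dx\le6\delta B=\ell.$$

In particular, the mean $\mu'=\int g$ of $\widetilde P^\flat$ satisfies $|\mu'|\le\ell$.

*Step 3: the sub-Gaussian constant moves little.* Let $X\sim P$, $X'\sim\widetilde P^\flat$ and $\psi(x)=e^{\lambda x}-1-\lambda x$. Integration by parts gives

$$\mathbb E\psi(X')-\mathbb E\psi(X)=\int\psi'g.$$

Now $\psi'(x)$ has the sign of $x$, and $g(x)$ has the sign of $m-x$. The integrand can therefore be positive only between $0$ and $m$. There,

$$|\psi'(x)|\le\lambda^2we^{|\lambda|w}\le\lambda^2we^{(\lambda^2+w^2)/2}=\frac{4w}{\kappa}\lambda^2e^{\lambda^2/2}.$$

Since $\mathbb E\psi(X)\le e^{\lambda^2/2}-1$, it follows that

$$\mathbb Ee^{\lambda X'}\le e^{\lambda^2/2}\Big(1+\lambda\mu'e^{-\lambda^2/2}+\frac{4w\ell}{\kappa}\lambda^2\Big).$$

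Using $\log(1+y)\le y$ and $1-e^{-\lambda^2/2}\le|\lambda|$, we obtain

$$\log\mathbb Ee^{\lambda(X'-\mu')}\le\frac{\lambda^2}2+c_1\ell\lambda^2\le\frac{\lambda^2}2(1+c_1\ell)^2.$$

*Step 4: contraction.* Apply $x\mapsto m+(x-m)/(1+c_1\ell)$ to both $\widetilde P^\flat$ and $Q^\flat$. The image of $\widetilde P^\flat$ is 1-sub-Gaussian and within total variation $\varepsilon$ of $Q_n^\delta$. Its mean has absolute value at most $|\mu'|+c_1\ell|m|\le c_2\ell$. ∎

### A.4 Theorem 3

The following lemma shows that step 2 of Algorithm 1 can be carried out.

**Lemma 1.** Let $\mathcal H$ be a set of scenarios. Suppose that, for every $q\in\mathcal S_K$ with support $S$ and every choice of $(a,v^a,\theta_a)\in\mathcal H$ for $a\in S$,

$$\sum_{a,b\in S}q_aq_b(v^a_a-v^b_a)\le\sum_{a\in S}q_a\rho(\theta_a). \tag{A.3}$$

Then step 2 has a solution for every bonus vector $\beta$.

*Proof.* Adding $\beta$ to every $v$ leaves (A.3) unchanged, so take $\beta=0$. By compactness of $\mathcal S_K$, we may assume that $\mathcal H$ is finite and nonempty. By the minimax theorem, it suffices to find, for each distribution on $\mathcal H$, a vector $p$ with $\mathbb E[v_a-\langle p,v\rangle-\rho(\theta)]\le0$.

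Let $q$ be the marginal law of the comparison action, and take $p=q$. For each $a\in S$, independently draw $(a,v^a,\theta_a)$ from the conditional law given $a$. The expectation above equals

$$\mathbb E\Big[\sum_{a,b\in S}q_aq_b(v^a_a-v^a_b)-\sum_{a\in S}q_a\rho(\theta_a)\Big].$$

Exchange $a$ and $b$ in the terms $v^a_b$, and apply (A.3). ∎

In both variants, the largest constraint violation is continuous in $p$ and universally measurable in the data, so $p$ can be selected measurably.

*Part 1.* In the contracted variant, $v^b_a\in I_{\theta_b}(\widehat Q_a)$ for all $b\in S$. Hence $\sum_bq_b(v^a_a-v^b_a)\le\Omega_a$, and (4.3) gives (A.3). The algorithm is therefore well defined for all data.

Initialization costs at most $n_0\sum_a\Delta_a$, so assume $T>Kn_0$. For $n_0\le n\le T$ we have $\delta_n\le\kappa/4$ and $2\log(1/\delta_n)\le\log T$. Thus $\ell(\delta_n)\le15(\log T)/\sqrt n$.

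Call round $t$ good if the hypotheses of Theorem 2 hold for every action at its current sample size. This event is determined before $A_t$ is drawn. By (F2), (2.1) and a union bound over actions and sample sizes, it fails with probability at most $KT\cdot3T^{-3}\le3/T$. Bad rounds therefore cost at most $3\max_a\Delta_a$ in total.

In a good round, Theorem 2 gives a scenario $(1,v,\theta)$ of the true type with $|v_b-\mu_b|\le\beta_b$ for all $b$. Its constraint implies

$$\sum_bp_b\Delta_b\le\rho(\theta)+2\sum_bp_b\beta_b.$$

Finally, $\mathbb E\sum_bp_b\beta_b=\mathbb E\beta_{A_t}$, and

$$\sum_t\beta_{A_t}\le30c_2\sigma_0\log T\sum_b\sqrt{N_b(T)}\le30c_2\sigma_0\sqrt{KT}\log T.$$

Adding these contributions proves part 1.

*Part 2.* Choose $q$, types and $\gamma>0$ with $\sum_aq_a\Omega_a\ge\sum_aq_a\rho(\theta_a)+2\gamma$. For each $b\in S$, choose a law $Q_b$ and means $m^a_b\in I_{\theta_a}(Q_b)$, $a\in S$, such that

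$$\sum_{a\in S}q_a(m^b_b-m^a_b)\ge\Omega_b-\gamma.$$

Translate $Q_b$ and these means together so that $\sum_aq_am^a_b=0$. Then $m^b_b\ge\Omega_b-\gamma$.

In environment $a\in S$, give action $b\in S$ a law witnessing $m^a_b\in I_{\theta_a}(Q_b)$. The adversary applies a maximal coupling with $Q_b$ independently on each play. This is a Bernoulli adversary of level $\varepsilon_a$. Actions $b\notin S$ pay the uncontaminated constant $m^a_b=0$.

The observations have the same law in all these environments, so $\mathbb EN_b(T)$ does not depend on $a$. Consequently,

$$\sum_aq_a\bar R_T^{(a)}\ge\sum_aq_a\Big(Tm^a_a-\sum_bm^a_b\,\mathbb EN_b(T)\Big)=T\sum_aq_am^a_a\ge T\sum_aq_a\big(\rho(\theta_a)+\gamma\big).$$

This proves part 2. One of these finitely many environments violates the profile by $\gamma$ for infinitely many $T$, so $\rho$ is not attainable. ∎

### A.5 Theorem 4

For $a\ne b$, (4.1) gives $v^a_a-v^b_a=U_a(\theta_a)-L_a(\theta_b)\le\omega(\theta_a,\theta_b)$. Thus (4.4) implies (A.3), and the algorithm is well defined.

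Initialization costs at most $\sum_a\Delta_a$. For $t>K$, let $W_b^\pm$ refer to the sample currently used for action $b$, and put

$$\xi_t=(W_1^-/\kappa-\beta_1)_++W^+_{A_t}/\kappa+\beta_{A_t}\ge0.$$

The constraint for action 1 and the true type, together with (4.2), gives $\mathbb E\Delta_{A_t}\le\rho(\theta)+\mathbb E\xi_t$. It remains to prove

$$\mathbb E\sum_{K<t\le T}\xi_t\le52\sigma_0\sqrt{KT}/\kappa. \tag{A.4}$$

Scale so that $\sigma_0=1$. Let $Z^\pm_{b,n}=W^\pm_{b,n}-\sqrt{\pi/n}$, computed from the first $n$ true rewards of action $b$. Let $y_t(n)=2\sqrt{\log^+(t/(Kn))/n}$. Integrating the tail in Theorem 1 gives

$$\mathbb E(Z^\pm_{b,n}-x)_+\le\sqrt{\pi/n}\,e^{-nx^2/4}\qquad(x\ge0). \tag{A.5}$$

If $n'$ and $n$ are the sample sizes in use for actions $1$ and $A_t$, then

$$\kappa\xi_t=(Z^-_{1,n'}-y_t(n'))_++2\sqrt{\pi/n}+y_t(n)+Z^+_{A_t,n}.$$

We bound the four terms in turn. On the $i$th play of an action, $i\ge2$, the size $n$ is determined by $i$ and is at least $i/2$.

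*First term.* Sum (A.5) over $n'=2^j$. With $z_j=\sqrt{K2^j/t}$, the expectation is at most

$$\sqrt{\pi K/t}\sum_j\min(z_j,z_j^{-1})\le\frac{2\sqrt{\pi K/t}}{1-2^{-1/2}}\le7\sqrt{\pi K/t}.$$

Summing over $t$ gives at most $14\sqrt{\pi KT}$.

*Second term.* Its total is at most $\sum_b\sum_{i\le N_b(T)}2\sqrt{2\pi/i}\le4\sqrt{2\pi KT}$.

*Third term.* Since $y_t\le y_T$ and $y_T$ is nonincreasing, its total is at most

$$2K\int_0^{T/K}y_T(s)\,ds=4\sqrt{KT}\int_0^1\sqrt{\frac{\log(1/u)}u}\,du=4\sqrt{2\pi KT}.$$

*Fourth term.* Use $Z\le x+(Z-x)_+$, and sum the positive parts over all actions and all possible plays. By (A.5), the expected total is at most

$$Tx+2K\int_0^\infty\sqrt{\pi/s}\,e^{-sx^2/4}\,ds=Tx+\frac{4\pi K}x.$$

At $x=2\sqrt{\pi K/T}$ this equals $4\sqrt{\pi KT}$.

Since $18\sqrt\pi+8\sqrt{2\pi}<52$, (A.4) follows. ∎

### A.6 Corollary 2

When $q$ has two nonzero entries $u$ and $1-u$, Corollary 1 turns both (4.3) and (4.4) into

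$$2\omega(\theta,\theta')\le\frac{\rho(\theta)}{1-u}+\frac{\rho(\theta')}u.$$

The infimum of the right side over $u\in(0,1)$ is $(\sqrt{\rho(\theta)}+\sqrt{\rho(\theta')})^2$. This proves the equivalence for $K=2$, and the necessity of (4.5) for every $K$.

Now assume (4.5), and put $x_a=\sqrt{\rho(\theta_a)}$. Then

$$
\begin{aligned}
\sum_{a\ne b}q_aq_b\,\omega(\theta_a,\theta_b)&\le\frac12\sum_{a\ne b}q_aq_b(x_a+x_b)^2\\
&=\sum_aq_ax_a^2+\Big(\sum_aq_ax_a\Big)^2-2\sum_aq_a^2x_a^2\\
&\le\Big(2-\frac2K\Big)\sum_aq_ax_a^2.
\end{aligned}
$$

The last step uses $\sum q_a^2x_a^2\ge(\sum q_ax_a)^2/K$, followed by $(\sum q_ax_a)^2\le\sum q_ax_a^2$. ∎

### A.7 Theorem 5, part 1

By (A.1), $\omega(\theta,\theta')\le(\rho^*(\theta)+\rho^*(\theta'))/2$. This implies (4.4). With (4.1), it also gives, for every $\theta$,

$$U_a(\theta)-\rho^*(\theta)/2\le\hat\mu_a\le L_a(\theta)+\rho^*(\theta)/2.$$

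A maximizer $A_t$ of $\hat\mu_a+\beta_a$ therefore satisfies

$$U_a(\theta)+\beta_a-L_{A_t}(\theta)-\beta_{A_t}\le\rho^*(\theta)$$

for all $a$ and $\theta$. Thus the point mass at $A_t$ solves step 2.

By (4.2), $\Delta_{A_t}\le\rho^*(\theta)+\xi_t$ on every sample path. Hence $(1-\rho^*(\theta)/\Delta_{\min})\Delta_{A_t}\le\xi_t$. Apply (A.4) and add the cost of initialization. ∎

## Appendix B: Lower Bounds for Strict Adversaries

A strict adversary can imitate a Bernoulli adversary after saving some of its budget.

**Lemma 2.** Suppose $\mathrm{TV}(P,Q)\le(1-\gamma)\varepsilon$, where $\gamma\in(0,1)$. For each integer $k\ge0$, a strict $\varepsilon$-adversary can turn an i.i.d. stream from $P$ into a stream whose law is within total variation $e^{-\gamma\varepsilon k}$ of $P^{\otimes k}\otimes Q^{\otimes\infty}$.

*Proof.* Leave the first $k$ rewards alone. Then apply independent maximal couplings with $Q$, and stop contaminating if a replacement would break the constraint. Let $B_i$ indicate a proposed replacement. Since $(1-\gamma)e^\gamma\le1$,

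$$\mathbb Ee^{\gamma(B_i-\varepsilon)}\le\exp\big((1-\gamma)\varepsilon(e^\gamma-1)-\gamma\varepsilon\big)\le1.$$

Stopping requires $\sum_{k<i\le n}(B_i-\varepsilon)>\varepsilon k$ for some $n$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-\gamma\varepsilon k}$. ∎

### B.1 Theorem 5, part 2

Take small $\gamma,\tau>0$. Put $\eta=(1-\gamma)\varepsilon$ and $d=(\sigma+\sigma_0)h(\eta)$. For $B\sim\mathrm{Bernoulli}(\eta)$, let $P^\pm$ be the law of $\pm\sigma M(\eta)B$, and $P_0^\pm$ the law of $\pm\sigma_0M(\eta)B$. Define true and apparent laws by

$$
\begin{aligned}
P_1&=P^+,&Q_1&=(1-\tau)P_0^-+\tau P^+,\\
P_2&=P^-,&Q_2&=(1-\tau)P_0^++\tau P^-.
\end{aligned}
$$

Then $\mathrm{TV}(P_b,Q_b)\le\eta$ and $P_b\le Q_b/\tau$.

Conditioning on the mixture component and using (F1) shows that $Q_b$ is sub-Gaussian with squared constant $\sigma_0^2+d^2/M(\tau)^2$. Rescale all four laws by

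$$c=\sigma_0\big/\sqrt{\sigma_0^2+d^2/M(\tau)^2}.$$

Now each $Q_b$ is $\sigma_0$-sub-Gaussian, and each $P_b$ remains $\sigma$-sub-Gaussian. Translate $P_1$ and $Q_1$ together so that the mean of $Q_1$ is $\tau$ below that of $Q_2$. Give all other actions a constant reward below the four means.

Action 1 is suboptimal in the uncontaminated instance with laws $Q_b$, so $\mathbb E_QN_1(T)=o(T)$. In the true instance, it is optimal with margin $\Delta_{\min}=2c(1-\tau)d-\tau$. This tends to $\rho^*(\theta)$ as $\gamma,\tau\to0$. Fix $\gamma,\tau$ so that $\Delta_{\min}>g$.

Apply Lemma 2 to actions 1 and 2. Since $P_b^{\otimes k}\le\tau^{-k}Q_b^{\otimes k}$, in the true environment

$$\mathbb EN_1(T)\le2e^{-\gamma\varepsilon k}T+\tau^{-2k}\,\mathbb E_QN_1(T).$$

Therefore $\liminf_T\bar R_T/T\ge\Delta_{\min}(1-2e^{-\gamma\varepsilon k})$, which exceeds $g$ for large $k$. ∎

### B.2 Theorem 6

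Scale so that $\sigma=1$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Choose $J$ large and then $\zeta\in(0,1)$ small, so that

$$e^{-\gamma J}+\sqrt{(J+1)\zeta}\le\frac\gamma{2K}.$$

For small $\varepsilon>0$, define $z>0$ by $\zeta\bar\Phi(z)=(1-\gamma)\varepsilon$. Let $P_\varepsilon^\pm$ have density

$$\big(1\pm\zeta\operatorname{sign}(x)\mathbf 1\{|x|>z\}\big)\varphi(x).$$

For $\varepsilon=0$, use the standard normal law and no contamination. The next three claims hold for all $\varepsilon\le\alpha_0$, once $\alpha_0\le1/3$ is small enough. They are trivial at $\varepsilon=0$.

*The laws can be disguised.* The law $P_\varepsilon^\pm$ has total variation distance $(1-\gamma)\varepsilon$ and $\chi^2$-divergence at most $2\zeta\varepsilon$ from $N(0,1)$. For $k=\lceil J/\varepsilon\rceil$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound the distance between their $k$-fold products by $\sqrt{(J+1)\zeta}$. By Lemma 2, a strict adversary can bring the observed stream within $\gamma/(2K)$ of an i.i.d. standard normal stream.

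*The means are large.* The mean of $P^+_\varepsilon$ is $2\zeta\varphi(z)\ge2(1-\gamma)\varepsilon z$. As $\varepsilon\to0$, we have $z\sim\sqrt{2\log(1/\varepsilon)}\sim M(\varepsilon)$. The mean is therefore at least $2(1-\gamma)^2h(\varepsilon)$.

*If $X\sim P_\varepsilon^\pm$, then $(1-\gamma)X$ is 1-sub-Gaussian.* Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(X-\mathbb EX)}$. It suffices to show $\Lambda(\lambda)\le(1+\gamma)\lambda^2/2$. The density is at most $2\varphi$ and $|\mathbb EX|\le1$, so $\Lambda(\lambda)\le\log2+|\lambda|+\lambda^2/2$. This is enough outside a compact interval depending only on $\gamma$. On that interval, $\mathbb EX^je^{\lambda X}$ converges uniformly to its Gaussian value as $z\to\infty$, for $j=0,1,2$. Hence $\Lambda''\to1$ uniformly there, and the claim follows from $\Lambda(0)=\Lambda'(0)=0$.

Now fix $q$ and types $\theta_a=(\varepsilon_a,1)$. Put

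$$s_a=(1-\gamma)\operatorname{mean}(P^+_{\varepsilon_a}),\qquad V=2\sum_aq_a(1-q_a)s_a=\sum_{a\ne b}q_aq_b(s_a+s_b).$$

In environment $a$, action $b$ pays $(1-\gamma)X-2q_bs_b$, where $X\sim P^+_{\varepsilon_a}$ if $b=a$, and $X\sim P^-_{\varepsilon_a}$ otherwise. Disguise every action. The joint law of the observed streams is then within $\gamma/2$ of a Gaussian law that does not depend on $a$.

In environment $a$, action $a$ is optimal, and the other gaps are $\Delta^a_b=2(1-q_a)s_a+2q_bs_b$. Direct summation gives

$$\sum_{a\ne b}q_a\Delta^a_b=V\quad\text{for each fixed }b,$$

and

$$\sum_aq_a\max_b\Delta^a_b\le V+\sum_aq_a\sum_{b\ne a}2q_bs_b=2V.$$

Under the common Gaussian law, the $q$-average of the regrets is thus exactly $TV$. Passing to the actual laws changes it by at most $(\gamma/2)\cdot2TV$. By the bound on the means and (A.1),

$$\sum_aq_a\bar R_T^{(a)}\ge(1-\gamma)TV\ge(1-\gamma)^4\,T\sum_{a\ne b}q_aq_b\,\omega(\theta_a,\theta_b).$$

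Divide by $T$, let $T\to\infty$, and use attainability. ∎
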